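# A Short Proof for Distributed Weighted Matching via Randomized Composable Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assadi, Bateni and Mirrokni (ICML 2019) proved that greedy matchings of random subgraphs form a $(2+\varepsilon)$-approximate composable coreset for maximum weight matching in general graphs. They deduced a two-round MapReduce algorithm with the same ratio. We give one short proof of both statements. It uses elementary inequalities about the gain from inserting edges into a matching, and the fact that each of $k$ disjoint, equally likely events has probability at most $1/k$. The proof also lowers the multiplicity from $O(\varepsilon^{-1}\log(1/\varepsilon))$ to $O(1/\varepsilon)$, and it replaces the near-optimal matching algorithm of the last round by a second run of greedy.

## 1 Introduction

A matching is a set of pairwise vertex-disjoint edges, and the *maximum weight matching* (MWM) problem asks for a heaviest one in an edge-weighted graph. On a single machine, MWM can be solved exactly in polynomial time [6], and within a factor $1+\varepsilon$ in linear time for fixed $\varepsilon$ [5]. The much simpler greedy algorithm, which scans the edges from heaviest to lightest, gives a $2$-approximation.

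When the graph is spread over many machines, this scan is hard to carry out, because each decision depends on the earlier ones. Assadi, Bateni and Mirrokni [3] showed that two rounds nevertheless suffice to come within $\varepsilon$ of the greedy ratio. Each edge is copied to a few random machines, each machine runs greedy, and one machine finds a near-optimal matching in the union of the results. In this paper we give a simpler proof of their theorem, with slightly better bounds.

### 1.1 Background and Related Work

With $n^{1+\Omega(1)}$ memory per machine, Lattanzi et al. [14] obtained an $8$-approximation to MWM in a constant number of MapReduce rounds. Harvey, Liaw and Liu [11] obtained ratio $2$ in a constant number of rounds, and Ahn and Guha [1] obtained $1+\varepsilon$ in $O(1/\varepsilon)$ rounds.

Two-round algorithms come from randomized composable coresets. Mirrokni and Zadimoghaddam [16] introduced these for submodular maximization, and Assadi and Khanna [4] applied them to matchings. Assadi et al. [2] reached $3/2+\varepsilon$ for unweighted matching, which yields $3+\varepsilon$ for MWM. The result of [3] improved the latter to $2+\varepsilon$.

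Later, Kapralov, Maystre and Tardos [12] gave a $(2+o(1))$-approximate coreset that needs no copying of edges, for unweighted bipartite graphs with a sufficiently large matching. In the related model of random-order streams, Farhadi, Hajiaghayi and Mahdavi [7] recently obtained a $(1+\varepsilon)$-approximation to MWM. Neither result covers the theorem of [3]. We know of no simpler proof of that theorem than the original, so we compare with the original.

### 1.2 Our Contribution

We prove the coreset theorem and the MapReduce theorem of [3] (Theorems 1 and 2, both there and here) with the following bounds. The graph has $n$ vertices and $m$ edges, and $\lambda:=\varepsilon^{-1}\log(1/\varepsilon)$.

| | Assadi et al. [3] | This paper |
|---|---|---|
| Approximation | $2+\varepsilon$ | $2+\varepsilon$ |
| Rounds | $2$ | $2$ |
| Expected multiplicity | $O(\lambda)$ | $O(1/\varepsilon)$ |
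| Machines | $O(\sqrt{\lambda m/n})$ | $O(\sqrt{m/(\varepsilon n)})$ |
| Memory per machine | $O(\sqrt{\lambda mn}+n)$ | $O(\sqrt{mn/\varepsilon}+n)$ |
| Time per machine | $O(\lambda\sqrt{\lambda mn}+n)$ | $O(\sqrt{mn/\varepsilon}+n)$ |

**Comparison with prior work.** The proof in [3] has three parts, and we replace each of them.

- *Charging.* An iterative procedure in [3] groups edges of an optimal matching and of one coreset into three types of configurations. Each type has its own inequality and its own rule for building a matching. We subtract from each edge weight the weights of the coreset edges at its endpoints, and sum. No partition or case analysis remains.
- *Probability.* In [3], the probability that an edge reaches the last machine is computed explicitly, and the edges are then split at a threshold of order $(\log c)/c$, where $c$ is the multiplicity. We use a symmetry argument that gives the error term $1/c$ directly.
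- *Post-processing.* The matching built in the analysis of [3] depends on the unknown optimum, so the algorithm there calls the blossom-based algorithm of Duan and Pettie [5]. The matching in our analysis is computed by greedy and is itself the output.

The same inequalities prove the $(3+\varepsilon)$ guarantee of [3, Theorem 3] in a few lines. The original proof of that result solves a factor-revealing linear program by computer.

**Sources of the ideas.** The coreset, the notion of a free edge, and the plan of comparing the optimum with one machine's matching are from [3]. The gain weights and the insertion inequality (2) below are from Lotker, Patt-Shamir and Pettie [15, Section 4], who use them iteratively to boost distributed matching algorithms. They are close relatives of the local-ratio method of Paz and Schwartzman [17] and its dual analysis by Ghaffari and Wajc [9]. The symmetry argument is a leave-one-out count in the spirit of the Good–Turing estimate [10] and the sampling lemma of Gärtner and Welzl [8]. Our contribution is the observation that one insertion step and one such count prove the whole theorem.

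## 2 Preliminaries

The input $G=(V,E)$ is a simple graph on $V=[n]:=\{1,\dots,n\}$ with $m$ edges and weights $w\ge 0$. We identify subgraphs with their edge sets. For a function $f$ on edges, $f(A):=\sum_{e\in A}f(e)$. The maximum weight of a matching in $G$ is $\mathrm{opt}(G)$. We assume $0<\varepsilon\le 1/2$, since larger values are covered by $\varepsilon=1/2$.

**Greedy algorithm.** $\mathsf{Greedy}(G,w)$ scans the edges in non-increasing order of weight and keeps each edge whose endpoints are both still unmatched. Ties are broken lexicographically by endpoints, so all subgraphs of $G$ are scanned in the same order.

The result is a $2$-approximation. Indeed, every edge of an optimal matching shares a vertex with a kept edge that is at least as heavy, and each kept edge meets at most two optimal edges.

**MapReduce framework.** We use the model of [13], with the conventions of [3]. In each round, data is routed to the machines, and each machine then computes on what it received, which must fit in its memory. An edge with its weight occupies $O(1)$ words, and arithmetic on weights takes constant time.

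### 2.1 Randomized Composable Coresets

Let $1\le c\le k$ be integers. A *random $k$-clustering with expected multiplicity $c$* consists of subgraphs $G^{(1)},\dots,G^{(k)}$ of $G$, obtained as follows. For every edge $e$ and every $i\in[k]$, an independent coin places $e$ in $G^{(i)}$ with probability $c/k$. This is the distribution used in [3], where it is described by drawing a binomial number of copies of each edge and then a uniformly random set of that many subgraphs.

**Definition** (cf. [3, 4, 16]). Let $\mathsf{ALG}$ map each graph to a subgraph with at most $s$ edges. It gives an *$\alpha$-approximate $(k,c)$-randomized composable coreset of size $s$* if, for every $G$,

$$\alpha\cdot\mathbb{E}\Big[\mathrm{opt}\big(\mathsf{ALG}(G^{(1)})\cup\dots\cup\mathsf{ALG}(G^{(k)})\big)\Big]\ \ge\ \mathrm{opt}(G).$$

## 3 A Randomized Coreset for Maximum Weight Matching

**Theorem 1.** *Let $c=\lceil 2/\varepsilon\rceil+1$. For every $k\ge c$, the greedy matching is a $(2+\varepsilon)$-approximate $(k,c)$-randomized composable coreset of size at most $n/2$ for maximum weight matching.*

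We prove the theorem by constructing a heavy matching in the union of the coresets.

> **The algorithm.** Given a random $k$-clustering with expected multiplicity $c$:
>
> 1. **Coresets.** Let $M_i:=\mathsf{Greedy}(G^{(i)},w)$ for $i\in[k]$, and let $H:=M_1\cup\dots\cup M_k$.
> 2. **Gains.** Let $y_v$ be the weight of the edge of $M_1$ at $v$, or $0$ if there is none. The *gain* of an edge $uv\in E$ is
> $$g(uv):=\max\{0,\ w(uv)-y_u-y_v\}.$$
> 3. **Post-processing.** Let $Q:=\mathsf{Greedy}(\{e\in H: g(e)>0\},\,g)$. *Insert* $Q$ into $M_1$: delete the edges of $M_1$ that share a vertex with $Q$, and add $Q$. Output the resulting matching $M\subseteq H$.

**Lemma 3.1.** *The output satisfies $\mathbb{E}[w(M)]\ge\frac12\left(1-\frac1c\right)\mathrm{opt}(G)$.*

Theorem 1 follows, because $\mathrm{opt}(H)\ge w(M)$ and $2/(1-1/c)=2+2/(c-1)\le 2+\varepsilon$.

**Notation.** Fix a maximum weight matching $M^*$ of $G$, and write $\mathrm{opt}:=w(M^*)$.

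**Definition (Free edges** [3]**).** An edge $e\in E$ is *free* for machine $i$ if both of its endpoints are unmatched after greedy has scanned the edges of $G^{(i)}$ that precede $e$.

Whether $e$ is free for machine $i$ does not depend on the coin that places $e$ in $G^{(i)}$. Moreover, $e\in M_i$ if and only if $e$ is free for machine $i$ and $e\in G^{(i)}$.

**Overview.** We first show that $M$ is a $2$-approximation, up to the gain of the optimal edges missing from $H$. We then show that an edge is unlikely both to have positive gain and to be missing from $H$.

**Lemma 3.2.** *For every outcome of the clustering, $2w(M)\ge\mathrm{opt}-g(M^*\setminus H)$.*

*Proof.* Sum $w(uv)\le y_u+y_v+g(uv)$ over the matching $M^*$. Since $\sum_v y_v=2w(M_1)$, we get

$$\mathrm{opt}\ \le\ 2w(M_1)+g(M^*).\tag{1}$$

Inserting $Q$ deletes edges of total weight at most $\sum_{uv\in Q}(y_u+y_v)$. As all edges of $Q$ have positive gain, this sum equals $w(Q)-g(Q)$. Hence

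$$w(M)\ \ge\ w(M_1)+g(Q).\tag{2}$$

Greedy is a $2$-approximation and $M^*\cap H$ is a matching in $H$, so $2g(Q)\ge g(M^*\cap H)$. By (2) and then (1),

$$2w(M)\ \ge\ 2w(M_1)+g(M^*\cap H)\ \ge\ \mathrm{opt}-g(M^*\setminus H).\qquad\blacksquare$$

**Lemma 3.3.** *For every edge $e\in E$, $\ \Pr[g(e)>0\text{ and }e\notin H]\le 1/c$.*

*Proof.* If $e$ is not free for machine $1$, then it meets an edge of $M_1$ that is at least as heavy, so $g(e)=0$. It therefore suffices to bound the probability of the event

$$\mathcal F:\quad e\text{ is free for machine }1\text{ and }e\notin M_2\cup\dots\cup M_k.$$

Let $\mathcal U_i$ be the event that $e\in M_i$ and $e\notin M_j$ for all $j\ne i$. The events $\mathcal U_1,\dots,\mathcal U_k$ are disjoint, and by symmetry they are equally likely. The event $\mathcal U_1$ occurs exactly when $\mathcal F$ occurs and $e\in G^{(1)}$. Since $\mathcal F$ does not depend on the coin that places $e$ in $G^{(1)}$,

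$$\frac ck\cdot\Pr[\mathcal F]\ =\ \Pr[\mathcal U_1]\ \le\ \frac1k.\qquad\blacksquare$$

*Proof of Lemma 3.1.* We always have $g(e)\le w(e)$. So Lemma 3.3 gives

$$\mathbb{E}[g(M^*\setminus H)]\ \le\ \sum_{e\in M^*}w(e)\cdot\Pr[g(e)>0\text{ and }e\notin H]\ \le\ \frac{\mathrm{opt}}{c}.$$

Now take expectations in Lemma 3.2. $\blacksquare$

### 3.1 MapReduce Algorithms for Maximum Weight Matching

The algorithm above already runs in two rounds. It remains to choose $k$ and count resources.

**Theorem 2.** *A $(2+\varepsilon)$-approximation in expectation to maximum weight matching can be computed in two MapReduce rounds on $O(\lceil\sqrt{m/(\varepsilon n)}\,\rceil)$ machines, each using $O(\sqrt{mn/\varepsilon}+n)$ memory and local time.*

Running greedy by sorting would add a logarithmic factor to the time. We use one outside result, solely to avoid this factor. Preis [18] gives a linear-time algorithm, accessing weights only by comparisons, for the following process: while edges remain, select an edge at least as heavy as all remaining adjacent edges, and delete its endpoints.

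With our tie-breaking, this process returns exactly the greedy matching. Indeed, an edge that precedes all adjacent edges is kept by greedy, the adjacent edges are rejected, and deleting them all changes no other decision.

*Proof of Theorem 2.* Let $c:=\lceil 6/\varepsilon\rceil+3$ and $S:=\sqrt{cmn}$. If $m\le cn$, then $m\le S$, and we run greedy on a single machine. Otherwise let $k:=\lceil S/n\rceil$, so that $c\le k\le 2S/n$.

In the first round, machine $i$ receives $G^{(i)}$ and computes $M_i$. The number of edges it receives is binomial with mean $cm/k\le S$. If any machine is sent more than $2S$ edges, the run is abandoned and its output is the empty matching.

In the second round, one machine receives $M_1,\dots,M_k$, which have at most $kn/2\le S$ edges in total. It removes duplicates by radix sort, computes the gains of the edges of $H$, and performs Step 3. Every machine thus uses $O(S+n)$ memory and time.

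By the Chernoff and union bounds, the run is abandoned with probability at most

$$k\exp(-S/3)\ \le\ k/S\ \le\ 2/n\ <\ 1/c,$$

where we used $S\ge c\ge15$ and $cn<m\le n^2/2$. An abandoned run loses at most $\mathrm{opt}$. By Lemma 3.1, the expected weight of the output is at least

$$\frac12\Big(1-\frac1c\Big)\mathrm{opt}-\frac{\mathrm{opt}}c\ =\ \frac{\mathrm{opt}}{2+6/(c-3)}\ \ge\ \frac{\mathrm{opt}}{2+\varepsilon}.\qquad\blacksquare$$

As in [3], local time refers to the computation on the received edges. Drawing the destinations of an edge takes $O(c)$ expected time, which is $O(S)$ per machine when the input starts evenly spread.

The implementation in [3] post-processes by running greedy on $H$ with the original weights. The algorithm analyzed there returns the heavier of this matching and $M_1$, and our inequalities recover its guarantee as well.

**Theorem 3.** *If $k\ge c\ge 1+3/\varepsilon$, then the heavier of $M_1$ and $M_G:=\mathsf{Greedy}(H,w)$ is a $(3+\varepsilon)$-approximation in expectation.*

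### 3.2 Proof of Theorem 3

Inequality (2) holds for the insertion of any matching of positive-gain edges. Inserting the positive-gain edges of $M^*\cap H$ shows that $\mathrm{opt}(H)\ge w(M_1)+g(M^*\cap H)$. Together with $2w(M_G)\ge\mathrm{opt}(H)$ and (1), this gives

$$3\max\{w(M_1),w(M_G)\}\ \ge\ w(M_1)+\mathrm{opt}(H)\ \ge\ 2w(M_1)+g(M^*\cap H)\ \ge\ \mathrm{opt}-g(M^*\setminus H).$$

As in the proof of Lemma 3.1, the right side has expectation at least $(1-1/c)\,\mathrm{opt}$. The ratio is therefore at most $3+3/(c-1)\le3+\varepsilon$. $\blacksquare$

## References

[1] K. J. Ahn and S. Guha. Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints. *SPAA*, 2015.

[2] S. Assadi, M. Bateni, A. Bernstein, V. Mirrokni, and C. Stein. Coresets meet EDCS: Algorithms for matching and vertex cover on massive graphs. *SODA*, 2019.

[3] S. Assadi, M. Bateni, and V. Mirrokni. Distributed weighted matching via randomized composable coresets. *ICML*, PMLR 97:333–343, 2019. Theorem numbers refer to arXiv:1906.01993.

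[4] S. Assadi and S. Khanna. Randomized composable coresets for matching and vertex cover. *SPAA*, 2017.

[5] R. Duan and S. Pettie. Linear-time approximation for maximum weight matching. *J. ACM* 61(1), 2014.

[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B* 69, 1965.

[7] A. Farhadi, M. Hajiaghayi, and M. Mahdavi. Maximum-weight matching in random-order streams: A one-pass $(1-\epsilon)$-approximation. arXiv:2611.17248, 2026.

[8] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.

[9] M. Ghaffari and D. Wajc. Simplified and space-optimal semi-streaming for $(2+\epsilon)$-approximate matching. arXiv:1701.03730, 2017.

[10] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika* 40, 1953.

[11] N. J. A. Harvey, C. Liaw, and P. Liu. Greedy and local ratio algorithms in the MapReduce model. *SPAA*, 2018.

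[12] M. Kapralov, G. Maystre, and J. Tardos. Communication efficient coresets for maximum matching. arXiv:2011.06481, 2020.

[13] H. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. *SODA*, 2010.

[14] S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. *SPAA*, 2011.

[15] Z. Lotker, B. Patt-Shamir, and S. Pettie. Improved distributed approximate matching. *J. ACM* 62(5), 2015.

[16] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. *STOC*, 2015.

[17] A. Paz and G. Schwartzman. A $(2+\epsilon)$-approximation for maximum weight matching in the semi-streaming model. *SODA*, 2017.

[18] R. Preis. Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs. *STACS*, 1999.
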